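# Locally optimal quantization grids have the optimal rate in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error bounds for quantization algorithms are proved for globally optimal grids, whereas the procedures that compute grids aim only at local minima of the distortion. We close this gap in high dimension. There is an absolute integer $d_0$ with the following property. Let $d\ge d_0$, and let $\mu$ be the Normal distribution $\mathcal N(0;I_d)$ or a distribution with a positive Lipschitz density on a box of $\mathbb R^d$. Then every locally optimal grid of $N$ distinct points in the support of $\mu$ has quadratic quantization error at most $C_\mu N^{-1/d}$. It suffices that no small move of a single point lowers the error. The proof combines a monotonicity formula for stationary grids with an isoperimetric inequality for Gaussian partitions, which forces the error of a locally optimal grid to be nearly isotropic. As an application, for $d\ge d_0$ the quantization tree of Brownian motion keeps its error bound when it is built on arbitrary locally optimal grids. The values of $d_0$ and $C_\mu$ are not computed.

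*Key words:* Quantization of random vectors, local minima, centroidal Voronoi tessellation, $k$-means, Gaussian isoperimetry, quantization tree.

## Introduction

Let $X$ be an $\mathbb R^d$-valued random vector with distribution $\mu$. Its projection $\widehat X^\Gamma$ on the nearest point of a grid $\Gamma=\{x_1,\dots,x_N\}$ has distortion
$$D(\Gamma):=\|X-\widehat X^\Gamma\|_2^2=\int\min_i|x-x_i|^2\,\mu(dx).$$
By Zador's Theorem (see [4]), $N^{2/d}\min_{|\Gamma|\le N}D(\Gamma)$ has a positive finite limit when $\mu$ has a density and a moment of order greater than 2. Bally and Pagès [1] derive from it the rate of their quantization tree algorithm for multi-dimensional Optimal Stopping.

Their grids, however, come from a stochastic gradient descent, and $D$ is not convex. They observe ([1], §2.2.2) that the limiting grids look nearly optimal although there are many stationary ones. Stationarity cannot explain this. Indeed, put an optimal quantizer of $\mathcal N(0;1)$ on a coordinate axis: this grid is stationary for $\mathcal N(0;I_d)$, and its distortion exceeds $d-1$ for every $N$. The question is whether *local optimality* is enough.

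We work under one of the following assumptions on the density $\rho$ and the support $\Omega$ of $\mu$:

$(\mathcal B)$ $\Omega$ is a compact rectangular box, and $\rho$ is positive and Lipschitz on $\Omega$.

$(\mathcal G)$ $\mu=\mathcal N(0;I_d)$ and $\Omega=\mathbb R^d$.

**Theorem 1** *There is an absolute integer $d_0$ such that, if $d\ge d_0$ and $\mu$ satisfies $(\mathcal B)$ or $(\mathcal G)$, the following holds for some $C_\mu<\infty$. Let $N\ge1$ and let $\Gamma\subset\Omega$ be a grid of $N$ distinct points. Assume that each $x_i$ is a local minimizer of $D$ when the other points are frozen. Then*
$$\|X-\widehat X^\Gamma\|_2\le C_\mu N^{-1/d}.$$
*In particular, all these grids are optimal up to a factor which does not depend on $N$.*

The difficulty is that a point cannot be moved from a crowded region to an empty one. Crowding has to be ruled out by a balance of forces between neighbouring cells. This takes three steps.

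– *Separation of scales.* A monotonicity formula shows that, in a ball much larger than the cell at its centre, all cells are small. The grid can then be described by a stress tensor, which is divergence free up to a lower order term.

– *Isotropy.* Local optimality bounds the surface area of each cell from above. The fact that the cells tile the space bounds it from below. In high dimension both bounds exceed the value for a ball by the same factor $\sqrt2$. The near equality forces the stress to be almost a scalar pressure.

– *Counting.* Such a pressure cannot be small on a large set. Its moment of order $-d/2$ bounds the number of points.

In dimension one, a log-concave density has a unique stationary grid (see [9]). In higher dimension we know of no published rate for arbitrary local minima. The local estimates of [5] concern global minimizers, and the constant factor guarantee of [8] for $k$-means uses long range swaps. Qualitative properties of local minima are given in [12], convergence of Lloyd's method is studied in [18], and the second variation at a particular lattice is analysed in [11]. For well separated mixtures, spurious local minima exist and are described in [19]. The work closest in purpose is [13]. For quantization with equal weights, it bounds the error after one Lloyd step from a well separated grid. Isotropy of the error is classical for *optimal lattice* quantizers [21], where it follows from linear deformations of the whole lattice. These are not available here. The origin of each analytic tool is indicated where it is used.

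Section 1 treats the geometry of the cells. Section 2 proves the inequality for Gaussian partitions, and Section 3 derives isotropy from it. The points are counted in Section 4. Section 5 deals with Gaussian tails and with the application to quantization trees. A dimension free Calderón–Zygmund inequality is proved in the Annex.

NOTATIONS: • $C_i$ is the Voronoi cell of $x_i$ in $\Omega$, $\nu$ is its outer normal, and $\mathcal H$ is surface measure. On $C_i$ we set $y=y(x):=x-x_i$ and $\varphi:=|y|^2/2$. The function $|y|=\operatorname{dist}(\cdot,\Gamma)$ is 1-Lipschitz.

• $\mathbb E_i$ is expectation under $\mu(\cdot\,|\,C_i)$, and $h_i^2:=\mathbb E_i|y|^2$. We set $\mathcal E(a,R):=\int_{B(a,R)}|y|^2d\mu$.

• $r(x):=\operatorname{diam}\Omega$ under $(\mathcal B)$, and $r(x):=1/(1+|x|)$ under $(\mathcal G)$. The density varies by a bounded factor at scale $r(x)$.

• For matrices, $A:B=\operatorname{Tr}(AB^*)$ and $|A|^2=A:A$.

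• $\eta$ is the probability density proportional to $(1-|x|)_+$, and $\eta_R:=R^{-d}\eta(\cdot/R)$.

• Constants $c,C$ never depend on $\Gamma$. Unless they are called absolute, they may depend on $\mu$, hence on $d$.

We often use Borell's lemma (see [2]): under a log-concave distribution, the norm $F$ of an affine map satisfies $\mathbb E\exp(cF/\mathbb EF)\le2$ with an absolute $c$. In particular, the $L^p$-norms of $F$, $1\le p<\infty$, are equivalent.

## 1 The cells of a locally optimal grid

### 1.1 First and second order conditions

**Definition 1** *A grid $\Gamma\subset\Omega$ is* stable *if, for every $i$ and every $e\in\mathbb R^d$,*
$$\int_{C_i}y\,d\mu=0,\qquad\int_{\partial C_i\cap\operatorname{int}\Omega}\frac{(e\cdot y)^2}{y\cdot\nu}\,\rho\,d\mathcal H\le2|e|^2\mu(C_i).\tag{1}$$

**Lemma 1** *The grids of Theorem 1 are stable.*

**Proof:** Move $x_i$ to $x_i+\varepsilon e$ and keep the old cells. The cost changes by $-2\varepsilon e\cdot\int_{C_i}y\,d\mu+\varepsilon^2|e|^2\mu(C_i)$. This gives the first condition.

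Let $x$ lie on the face between $C_i$ and $C_j$, so that $|x_i-x_j|=2y\cdot\nu$. At $x+s\nu$, with $s=O(\varepsilon)$, the squared distances to $x_i+\varepsilon e$ and to $x_j$ differ by $4s\,y\cdot\nu-2\varepsilon\,e\cdot y+O(\varepsilon^2)$. Reassigning these points saves $\varepsilon^2\rho\,(e\cdot y)^2/(2y\cdot\nu)+o(\varepsilon^2)$ per unit area. Do this over compact subsets of the relative interiors of the faces, let $\varepsilon\to0$, and then exhaust the faces. ⋄

From now on $\Gamma$ is any stable grid, and $D=D(\Gamma)$.

**Lemma 2** (a) *For every $i$ and every unit vector $e$,*
$$h_i\le Cr(x_i),\qquad\mathbb E_i(e\cdot y)^2\ge ch_i^2,\qquad B(x_i,ch_i)\subset C_i,\qquad\mu(C_i)\le C\rho(x_i)h_i^d.$$
(b) *If $h_i\le cr(x_i)$, then $C_i\subset B(x_i,Ch_i)$.*

**Proof:** Borell's lemma applies to $\mathbb E_i$, whose density is comparable with a log-concave one. The divergence theorem gives
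$$0\le\int_{\partial C_i}y\cdot\nu\,\rho\,d\mathcal H=\mu(C_i)\big(d+\mathbb E_i[y\cdot\nabla\log\rho]\big)\le C\mu(C_i).$$
Under $(\mathcal G)$ the bracket equals $d-h_i^2$, so $h_i^2\le d$. By (1) and the Cauchy–Schwarz inequality,
$$\int_{\partial C_i\cap\operatorname{int}\Omega}|y|\rho\,d\mathcal H\le C\mu(C_i).$$
Under $(\mathcal B)$, integrate the divergence of $|y|\rho\,(x-x_\Omega)$ over $C_i$, where $x_\Omega$ is the centre of the box. This extends the bound to all of $\partial C_i$. Under $(\mathcal G)$ with $x_i\ne0$, the field $|y|\rho\,x_i/|x_i|$ gives $|x_i|\,\mathbb E_i|y|\le C+h_i^2$. So $h_i\le Cr(x_i)$.

In both cases, $|y|\rho\mathbf 1_{C_i}/\mu(C_i)$ therefore has total variation at most $C$. Its integral over a slab of width $2s$ is then at most $Cs$. Hence
$$ch_i\le\mathbb E_i|y|\le Cs+\frac{h_i}{s}\big(\mathbb E_i(e\cdot y)^2\big)^{1/2}.$$
Taking for $s$ a small multiple of $h_i$ proves the second claim. If $e\cdot y\le s$ on $C_i$, then $s=\mathbb E_i|s-e\cdot y|\ge ch_i$ by Borell's lemma, which is the third. The fourth follows from Chebyshev's inequality $\mu(C_i)\le\frac43\mu(B(x_i,2h_i))$.

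(b) Suppose that $C_i$ contains a point at distance $\Lambda h_i\le r(x_i)$ from $x_i$. By convexity, $\mu(C_i)\ge c\Lambda\rho(x_i)h_i^d$. So $\Lambda\le C$. ⋄

Under $(\mathcal B)$ we now extend $\Gamma$ and $\rho$ to $\mathbb R^d$ by repeated reflections in the faces of the box. The reflecting hyperplanes will be called *mirrors*. The new Voronoi cells are the $C_i$ and their images, so each point of $\Gamma$ is still the centroid of its cell.

### 1.2 A monotonicity formula

Fix $a\in\mathbb R^d$ and write $z=x-a$, $z_j=x_j-a$. The function
$$\psi_a(x):=\tfrac12|z|^2-\varphi(x)=\max_j\big(z\cdot z_j-\tfrac12|z_j|^2\big)$$
is convex. For $t>0$ set $K_t:=\{\psi_a<t\}$ and
$$\chi_t:=(t-\psi_a)_+-(t-\tfrac12|z|^2)_+,\qquad W(t):=\int\chi_t\,d\mu,\qquad J_j(t):=-\int_{C_j\cap K_t}z_j\cdot y\,d\mu.$$
The function $W$ is nondecreasing, and
$$\mathcal E(a,\sqrt{2t})\le2W(t)\le\int_{K_t}|y|^2d\mu.\tag{2}$$

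**Proposition 1** *Each $J_j$ is nonnegative. For almost every $t$,*
$$2tW'(t)-(d+2)W(t)+\sum_jJ_j(t)=\int\chi_t\,z\cdot\nabla\log\rho\,d\mu\le\frac{C\sup_{K_t}|z|}{r(a)}\,W(t).\tag{3}$$

**Proof:** On $C_j$ we have $\psi_a=\frac12|z_j|^2+z_j\cdot y$. So $C_j\cap K_t$ is a sublevel set of the centred function $z_j\cdot y$, and $J_j\ge0$.

Since $z\cdot\nabla\psi_a=2\psi_a-z_j\cdot y$ on $C_j$,
$$z\cdot\nabla\chi_t=2\chi_t-2t\,\partial_t\chi_t+\mathbf 1_{K_t}\,z_j\cdot y.$$
The identity now follows from $\int\operatorname{div}(\chi_t\rho z)\,dx=0$. For the inequality under $(\mathcal G)$, note that $z\cdot\nabla\log\rho\le|z||a|$. ⋄

For a constant density, (3) says that $W(t)/t^{1+d/2}$ is nonincreasing. Call a ball $B(a,R)$ *$\varepsilon$-fine* if $|y|\le\varepsilon R$ on it.

**Proposition 2** (a) *There is $\varepsilon_0>0$ with the following property. If $B(a,R)$ is $\varepsilon$-fine, $\varepsilon\le\varepsilon_0$ and $R\le R'\le r(a)$, then $B(a,R')$ is $C\varepsilon^{2/(d+2)}$-fine and*
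$$\mathcal E(a,R')\le C(R'/R)^{d+2}\,\mathcal E(a,R).$$
(b) *For every $\varepsilon>0$ there is $\Lambda\ge1$ such that $B(x_i,R)$ is $\varepsilon$-fine whenever $\Lambda h_i\le R\le r(x_i)$.*

**Proof:** (a) Since $\psi_a$ is convex and $\psi_a(a)\le0$,
$$B(a,R)\ \tfrac12\text{-fine}\quad\Longrightarrow\quad K_t\subset B(a,4t/R)\ \text{ for all }t\ge R^2/4.\tag{4}$$
Let $t_0=R^2/4$. Let $t_1\le r(a)^2/2$ be maximal such that $K_t\subset B(a,4\sqrt t)$ on $[t_0,t_1]$. On this interval, (2) and (3) give
$$\mathcal E(a,\sqrt{2t})\le C(t/t_0)^{1+d/2}\mathcal E(a,R)\le C\varepsilon^2\rho(a)\,t^{1+d/2}.$$
As $|y|$ is 1-Lipschitz, $B(a,\sqrt{2t})$ is $C\varepsilon^{2/(d+2)}$-fine. If $\varepsilon_0$ is small, (4) applies with radius $\sqrt{2t_1}$. Since $2\sqrt2<4$, the inclusion defining $t_1$ persists beyond $t_1$. So $t_1=r(a)^2/2$.

(b) Put $a=x_i$ and $h=h_i$. By (a), it is enough to find, for a given $\varepsilon$, one $\varepsilon$-fine ball $B(a,R)$ with $R\le\Lambda_1h$, where $\Lambda_1=\Lambda_1(\varepsilon)$. In doing so we may assume that $r(a)/h$ is as large as we like compared with $\Lambda_1^2$.

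Here $\psi_a\ge0$. As $|z_j|\ge ch$ for $j\ne i$,
$$K_t-a\subset(1+Ct/h^2)\,(C_i-a).\tag{5}$$
So $K_t\subset B(a,Ct/h)$ for $t\ge h^2$, and $W(h^2)\le C\rho(a)h^{d+2}$. Integrating (3), we get
$$\sum_j\int_{h^2}^{h\,r(a)}J_j(t)\,t^{-2-d/2}\,dt\le C\rho(a).\tag{6}$$

Suppose that $B(a,R)$ is not $\varepsilon$-fine, where $\Lambda_0h\le R\le\Lambda_1h$ and $\Lambda_0=\Lambda_0(\varepsilon)$ is large. A point of this ball with $|y|>\varepsilon R$ lies in a cell $C_j$ with $j\ne i$. We have $ch_j\le|z_j|\le2R$, so Lemma 2(b) applies and $c\varepsilon R\le h_j\le CR$. Therefore $J_j\le C\rho(a)R^{d+2}$, $J_j$ vanishes for $t\ge CR^2$, and
$$\int_0^\infty J_j\,dt=\int_{C_j}(z_j\cdot y)^2d\mu\ge c\rho(a)(\varepsilon R)^{d+4}.$$
The interval $[0,h^2]$ carries at most half of this integral. So $C_j$ contributes at least $c\varepsilon^{d+4}\rho(a)$ to (6).

Radii in a geometric progression of large ratio give distinct cells. By (6), only a bounded number of them can fail to be $\varepsilon$-fine. This determines $\Lambda_1$. ⋄

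### 1.3 The stress of a grid

Define a measure with values in the nonnegative symmetric matrices by
$$\sigma:=I_d\,|y|^2\mu+2\int\!\!\int_0^1y\otimes y\;\delta_{x-sy}\,ds\,\mu(dx).$$
It is absolutely continuous. Let $\xi$ be a compactly supported Lipschitz vector field. The second term of $\sigma$, tested against $\nabla\xi$, gives $2\sum_i\int_{C_i}y\cdot(\xi(x)-\xi(x_i))\,d\mu$. By stationarity this equals $\int\xi\cdot\nabla|y|^2d\mu$. Hence
$$\int\nabla\xi:d\sigma=-\int|y|^2\,\xi\cdot\nabla\rho\,dx.\tag{7}$$

## 2 An isoperimetric inequality for Gaussian partitions

In this section constants are absolute. Let $G$ have the standard Gaussian distribution $\gamma$ on $\mathbb R^d$, and let $\operatorname{Per}_\gamma$ denote Gaussian perimeter. Let $\phi$ and $\Phi$ be the density and distribution function of $\mathcal N(0;1)$, and $\bar\Phi=1-\Phi$.

Every set satisfies $\operatorname{Per}_\gamma(A)\ge|\int_Ax\,d\gamma|$, with equality for half-spaces. In a partition into small sets, one gains a factor $\sqrt2$.

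**Theorem 2** *For every finite partition $(A_j)$ of $\mathbb R^d$ into sets of finite Gaussian perimeter,*
$$\sum_j\operatorname{Per}_\gamma(A_j)\ge\sqrt2\,\sum_j\Big|\int_{A_j}x\,d\gamma\Big|-C\max_j\gamma(A_j)^{1/2}.$$

We use two published results.

– *The Gaussian multi-bubble theorem* (Milman and Neeman [14]). Let $2\le q\le n+1$. Among partitions of $\mathbb R^n$ into $q$ sets with prescribed positive Gaussian measures, the sum of the Gaussian perimeters is minimized by the Voronoi cells of $q$ suitable equidistant points.

– *Šidák's inequality* [20]. If $(Z_j)$ is a centred Gaussian vector and the functions $f_j\ge0$ are even and nonincreasing on $\mathbb R_+$, then $\mathbb E\prod f_j(Z_j)\ge\prod\mathbb Ef_j(Z_j)$.

We need a one-sided form of the latter. The first step below is a case of the correlation inequality of Nakamura and Tsuji [16]. The tilting in the second step follows an idea used for the weak simplex conjecture [15]. Both steps are proved in full.

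**Lemma 3** *Let $Z_j=\theta_j\cdot G$, where the $\theta_j$ are finitely many unit vectors, and let $u_j\ge2$. Then*
$$\mathbb P(Z_j\le u_j\text{ for all }j)\ge\exp\Big(-C\sum_j\bar\Phi(u_j)^{3/2}\Big)\prod_j\Phi(u_j).$$

**Proof:** *Step 1.* Let the $f_j$ be bounded log-concave functions on $\mathbb R$ such that each $f_j\phi$ is a centred probability density. We claim that $\Pi(f):=\mathbb E\prod f_j(Z_j)\ge1$.

If $Z'$ is an independent copy of $Z$, then
$$\Pi(f)^2=\mathbb E\prod_jf_j\Big(\frac{Z_j'+Z_j}{\sqrt2}\Big)f_j\Big(\frac{Z_j'-Z_j}{\sqrt2}\Big).$$
Given $Z'$, the $j$-th factor is even and log-concave in $Z_j$. Šidák's inequality gives $\Pi(f)^2\ge\Pi(f^{(1)})$, where $f_j^{(1)}\phi$ is the density of the normalized sum of two independent variables with density $f_j\phi$. By Prékopa's theorem $f_j^{(1)}$ is log-concave, so we may iterate: $\Pi(f)^{2^k}\ge\Pi(f^{(k)})$. The local central limit theorem and Fatou's lemma give $\liminf_k\Pi(f^{(k)})>0$. Hence $\Pi(f)\ge1$.

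*Step 2.* For $b>0$ set
$$\beta(b):=\min_\alpha\log\int_{-\infty}^be^{\alpha z}\phi(z)\,dz=\min_\alpha\Big(\frac{\alpha^2}2+\log\Phi(b-\alpha)\Big).$$
The minimizer $\alpha(b)$ makes $e^{\alpha z}\mathbf 1_{\{z\le b\}}\phi(z)$ centred. It solves $\alpha=(\phi/\Phi)(b-\alpha)$, so that $\beta'(b)=\alpha(b)$.

Since $\beta\le0$ and $\beta(0+)=-\infty$, the function $m\mapsto\sum_j\beta(u_j+\theta_j\cdot m)-|m|^2/2$ attains its maximum. At a maximizer, $m=\sum_j\alpha(b_j)\theta_j$ with $b_j=u_j+\theta_j\cdot m$. Step 1 yields
$$e^{\sum\beta(b_j)}\le\mathbb E\big[e^{m\cdot G};\,Z_j\le b_j\ \forall j\big]=e^{|m|^2/2}\,\mathbb P(Z_j\le u_j\ \forall j).$$
Comparing the maximum with the value at $m=0$, the probability is at least $e^{\sum\beta(u_j)}$.

For $u\ge2$ we have $(\phi/\Phi)(u-1/u)\le3\phi(u)\le1/u$. Hence $\alpha(u)\le1/u$, and then $\alpha(u)\le3\phi(u)$. Finally,
$$\beta(u)\ge\log\Phi(u-\alpha(u))\ge\log\Phi(u)-\alpha(u)^2\ge\log\Phi(u)-C\bar\Phi(u)^{3/2}.\quad\diamond$$

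**Proof of Theorem 2:** We may assume that there are $q\ge2$ sets, with measures $v_j>0$. Taking products with a Euclidean space, we can apply the multi-bubble theorem. It provides numbers $a_j$ such that the sets
$$S_j=\{g\in\mathbb R^q:\ a_j+g_j=\max_k(a_k+g_k)\}$$
have Gaussian measures $v_j$, and $\sum\operatorname{Per}_\gamma(A_j)\ge\sum\operatorname{Per}_\gamma(S_j)$.

Let $g$ be standard Gaussian in $\mathbb R^q$ and $M=\max_j(a_j+g_j)$. Integration by parts gives $\operatorname{Per}_\gamma(S_j)=\sqrt2\,\mathbb E[g_j;S_j]$. So
$$\sum_j\operatorname{Per}_\gamma(A_j)\ge\sqrt2\,\Big(\mathbb EM-\sum_ja_jv_j\Big).$$
Let $\theta_j$ be a unit vector in the direction of $\int_{A_j}x\,d\gamma$, and $\tilde M=\max_j(a_j+\theta_j\cdot G)$. Then
$$\sum_j\Big|\int_{A_j}x\,d\gamma\Big|\le\mathbb E\tilde M-\sum_ja_jv_j.$$

It remains to bound $\mathbb E\tilde M-\mathbb EM$. Assume $a_1=\max_ja_j=0$, and set $F(u)=\prod_j\Phi(u-a_j)$. For $u\ge2$ we have $F(u)\sum_j\bar\Phi(u-a_j)\le F'(u)$. Lemma 3 therefore gives
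$$\mathbb E\tilde M-\mathbb EM\le\int_{-\infty}^2F\,du+C\int_2^\infty F'\,\bar\Phi^{1/2}\,du.$$
With $M'=\max_{j\ge2}(a_j+g_j)$, we have $v_1=\mathbb E\bar\Phi(M')$. The first integral is at most $C\,\mathbb P(M'\le2)\le Cv_1$. The second is at most $(\mathbb E\bar\Phi(M))^{1/2}\le v_1^{1/2}$. ⋄

## 3 Isotropy of stable grids in high dimension

**Theorem 3** *Let $d$ exceed an absolute constant, and assume $(\mathcal B)$ or $(\mathcal G)$. There is $\varepsilon=\varepsilon(\mu)>0$ with the following property. Let $\Gamma$ be stable, and let $B(a,R)$ be $\varepsilon$-fine with $R\le\varepsilon r(a)$. Write $\sigma*\eta_R(a)=wI_d+\tau$ with $\operatorname{Tr}\tau=0$. Then*
$$|\tau|\le d^{-1-1/10}\,w.$$

The proof occupies this section.

### 3.1 Blow-up

Suppose that the statement fails along a sequence of grids and balls with $\varepsilon_n\to0$, the dimension being fixed. Rescale each ball to the unit ball, and normalize $\rho$ to equal 1 at its centre. Divide $y\otimes y\,\mu$ and $\sigma$ by the distortion in that ball.

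By Proposition 2(a), these measures are locally bounded and $|y|\to0$ locally uniformly. Since cells are convex, those which meet a given compact set have diameters tending to 0. Along a subsequence, $y\otimes y\,\mu$ converges vaguely to a measure $\Sigma$. Let $m$ be its trace. Then $\sigma$ converges to $\sigma_\infty=mI_d+2\Sigma$. Proposition 2(a), applied to the half ball, gives $\int\eta\,dm>0$.

By (7), $\operatorname{div}\sigma_\infty=0$. It follows that $m$ charges no hyperplane $\{e\cdot x=s\}$. To see this, test with $\chi(x)\,\delta f((e\cdot x-s)/\delta)\,e$, where $\chi$ and $f$ are smooth with compact support and $f'(0)=1$. Then let $\delta\to0$ and use $\sigma_\infty\ge mI_d$. In particular, $m$ does not charge the limiting positions of the mirrors, of which there are at most $d$.

Let $Q$ be a closed ball avoiding these hyperplanes, with $m(Q)>0=m(\partial Q)$. Set $S:=d\,\Sigma(Q)/m(Q)$, so that $\operatorname{Tr}S=d$. We shall prove
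$$|S-I_d|\lesssim d^{-1/8}.\tag{8}$$
Here $A\lesssim B$, or $A=\tilde O(B)$, means $|A|\le C(\log d)^CB$ up to terms vanishing as $n\to\infty$. For the rest of this section, constants are absolute or depend only on a fixed exponent.

By differentiation of measures, (8) then holds $m$-a.e. for $d$ times the density of $\Sigma$ with respect to $m$. So $\int\eta\,d\sigma_\infty=wI_d+\tau$ satisfies $|\tau|\lesssim d^{-9/8}w$. For large $d$ this is a contradiction.

Near $Q$ the density tends uniformly to 1 and no cell touches a mirror. We may therefore replace $\mu$ by Lebesgue measure in $\mathbb E_i$, in $h_i$ and in the second condition of (1), at the price of factors $1+o(1)$, which we omit. Sums over $i$ will run over the cells meeting a slowly shrinking neighbourhood of $Q$. Put $\mathcal E:=\sum_ih_i^2|C_i|$. The cells within $o(1)$ of $\partial Q$ contribute $o(\mathcal E)$ to this sum.

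### 3.2 Estimates in one cell

Let $\widehat{\mathbb E}_i$ be expectation under the cone measure $(y\cdot\nu)\,d\mathcal H/(d|C_i|)$ on $\partial C_i$. If $y$ has this law and $\zeta$ is an independent uniform variable on $[0,1]$, then $x_i+\zeta^{1/d}y$ is uniform in $C_i$. For a symmetric matrix $B\ge0$, define
$$U=\frac{|y|}{h_i},\qquad V=\frac{h_i}{y\cdot\nu},\qquad q_B=\frac{y\cdot By}{h_i^2},\qquad\langle f\rangle=\frac1{\mathcal E}\sum_ih_i^2|C_i|\,\widehat{\mathbb E}_if.$$
Then $\widehat{\mathbb E}_iU^2=1+2/d$ and $\langle q_B\rangle\to(1+2/d)\,S:B/d$. Stability reads
$$\widehat{\mathbb E}_i[q_BV^2]\le\frac2d\operatorname{Tr}B,\qquad\text{and in particular}\qquad\widehat{\mathbb E}_i[U^2V^2]\le2.\tag{9}$$

Since $y\cdot\nu\le|y|$, (9) gives $\mathbb E_i[(e\cdot y)^2/|y|^2]\le2/d$ for unit $e$. Hence $\mathbb E_i|e\cdot y|\le h_i\sqrt{2/d}$, and Borell's lemma yields $\mathbb E_i(e\cdot y)^2\le Ch_i^2/d$.

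By Klartag's theorem [10], the Poincaré constant of a log-concave distribution on $\mathbb R^d$ is at most $C\log d$ times the largest eigenvalue of its covariance. The Poincaré inequality implies its $L^p$ version for $p\ge2$, and $\|By\|_p\le C_p|B|h_i/\sqrt d$. So $\|q_B-\mathbb E_iq_B\|_p\lesssim|B|/d$ in the cell. Averaging over $\zeta$ transfers this bound to the cone measure. Thus, under $\widehat{\mathbb E}_i$ and for each fixed $p$,
$$\widehat{\mathbb E}_iq_B\le\frac Cd\operatorname{Tr}B,\qquad\|q_B-\widehat{\mathbb E}_iq_B\|_p\lesssim\frac{|B|}d,\qquad\|U^2-1\|_p\lesssim d^{-1/2}.\tag{10}$$
In particular $S\le CI_d$. Expanding in powers of $U^2-1$ also gives
$$\widehat{\mathbb E}_iU^4=1+\tilde O(1/d),\qquad\widehat{\mathbb E}_iU^6=1+\tilde O(1/d).\tag{11}$$

### 3.3 The constraint imposed by tiling

**Lemma 4** *Let $e$ be a unit vector, $0\le\lambda\le d^{1/4}$, $A=I_d+\lambda e\otimes e$ and $|z|_A=(z\cdot Az)^{1/2}$. Then*
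$$\langle U^3V|\nu|_A\rangle\ge\sqrt2\Big(1+\frac\lambda d-\frac\lambda{2d}\,e\cdot Se\Big)-\tilde O(1/d).\tag{12}$$

**Proof:** Put $L=(\log d)^2$. For $R>0$, let $t=LR^2/d^2$ and $\xi=\sqrt t\,A^{1/2}G$. Fix a Lipschitz function $k\ge0$, supported in $[1,2]$, with $\int k(s)s^{-4}ds=1$. Set $\omega(x)=k(|y(x)|/R)$, so that
$$\int_0^\infty\omega(x)R^2\,dR=|y(x)|^3.$$
Only values $R=o(1)$ will occur.

*Step 1: typical displacements.* Consider triples $(R,x,\xi)$ with $x$ within $o(1)$ of $Q$, and $|y(x)|/R$ in a fixed compact subset of $(0,\infty)$. The measure $\mathcal E^{-1}R\,dR\,dx\,\mathbb P(d\xi)$ has bounded mass on them. Call an event *rare* if its measure is $O(d^{-K})+o(1)$ for every fixed $K$.

By the moment bounds of §3.2, the event $\lambda(e\cdot y)^2>|y|^2$ is rare. Gaussian tail bounds then show that, outside a rare event,
$$|G|\le2\sqrt d,\qquad\frac{td}2\le|\xi|^2\le2td,\qquad|\xi\cdot y(x)|\le\frac{td}8,\qquad(e\cdot\xi)^2\le(1+\lambda)tL.\tag{13}$$
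For instance, when $|y|_A^2\le2|y|^2$ the third bound fails with probability at most $2e^{-cL}$.

Under (13), $|y(x+\xi)|\le|y(x)+\xi|\le|y(x)|+CRL/d$. The map $(x,\xi)\mapsto(x+\xi,-\xi)$ preserves our measure. So, outside a rare event,
$$\big||y(x+\xi)|-|y(x)|\big|\le CRL/d,\qquad\text{hence}\qquad|\omega(x+\xi)-\omega(x)|\le CL/d.\tag{14}$$
This remains true when $dx$ is replaced by the cone measures with weights $|C_i|$. Indeed, $x_i+\zeta^{1/d}y$ lies within $|y|/d$ of $x_i+y$ when $\zeta\ge1/2$, and the distance to $\Gamma$ is 1-Lipschitz.

Let $\xi'$ be an independent copy of $\xi$, and $\Delta=\xi'-\xi$. If $x+\xi$ and $x+\xi'$ lie in the same cell, then
$$|\Delta|^2=\Delta\cdot y(x+\xi')-\Delta\cdot y(x+\xi).$$
In that case (13), with $2t$ in place of $t$, fails for $(x+\xi,\Delta)$ or for $(x+\xi',-\Delta)$. So it is rare that these two points lie in the same cell.

*Step 2: use of Theorem 2.* Fix $R$ and $x\in Q$ with $\omega(x)\ne0$. Partition the values of $G$ into the set $\{|G|>2\sqrt d\}$ and the sets
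$$A_i=\{|G|\le2\sqrt d,\ x+\xi\in C_i\}.$$
On the latter, $|\xi|\le R/2$. Apply Theorem 2, multiply by $\omega(x)/\sqrt t$, and integrate with respect to $R^2dR\,dx$.

The sphere $|G|=2\sqrt d$ and its exterior contribute at most $Ce^{-cd}\mathcal E$. Moreover $\max_i\gamma(A_i)^2\le\sum_i\gamma(A_i)^2$. So, by the end of Step 1 and Hölder's inequality, the error term contributes $(O(d^{-K})+o(1))\mathcal E$.

*Step 3: the perimeter side.* The part of $\operatorname{Per}_\gamma(A_i)/\sqrt t$ coming from $\partial C_i$ is the integral of $|\nu|_A\,d\mathcal H$ against the truncated density of $x+\xi$. By Fubini's theorem, the perimeter side is at most
$$\sum_i\int_{\partial C_i}|\nu|_A\int_0^\infty\mathbb E\big[\omega(x+\xi);\,|G|\le2\sqrt d\big]R^2\,dR\;\mathcal H(dx).$$
The integrand vanishes unless $R/2\le|y(x)|\le5R/2$. The part where (14) holds is at most $(1+CL/d)\,d\,\mathcal E\,\langle U^3V|\nu|_A\rangle$.

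The rest is at most $Cd^2\mathcal E\langle U^3Vb\rangle$. Here $b(x)\in[0,1]$ is the probability that (14) fails, averaged over these values of $R$. By (9) and (11),
$$\langle U^3Vb\rangle\le\langle U^2V^2\rangle^{1/2}\langle U^6\rangle^{1/4}\langle U^2b\rangle^{1/4}=O(d^{-K})+o(1).$$

*Step 4: the other side.* Bound $|\int_{A_i}G\,d\gamma|$ from below by its component along the unit vector $A^{1/2}(x_i-x)/|x_i-x|_A$. After the change of variables $(x,\xi)\mapsto(x+\xi,-\xi)$, we must bound from below
$$\iint\mathbb E\Big[\omega(x+\xi)\,\frac{\xi\cdot(y+\xi)}{t\,|y+\xi|_A}\,;\ |G|\le2\sqrt d,\ x+\xi\in Q\Big]\,dx\,R^2dR,\tag{15}$$
where $y=y(x)$. The integrand is at most $Cd^2/R$ in absolute value. So rare events, and points within $o(1)$ of $\partial Q$, can be ignored.

Under (13) we have $0\le\xi\cdot(y+\xi)\le3td$ and
$$|y+\xi|_A^2\le|y|^2+3td+(\lambda+1)(e\cdot y)^2+\lambda(\lambda+1)(e\cdot\xi)^2\le|y|^2+(\lambda+1)(e\cdot y)^2+Ctd.$$
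By (14) and the convexity of $s\mapsto s^{-1/2}$, on $\{R/2\le|y|\le5R/2\}$ the integrand is at least
$$\frac{\xi\cdot(y+\xi)}t\;\omega(x)\Big(\frac1{|y|}-\frac{(\lambda+1)(e\cdot y)^2}{2|y|^3}\Big)-\frac{CL}R.$$
We restore the rare events, at negligible cost by Cauchy–Schwarz, and use $\mathbb E[\xi\cdot(y+\xi)]=t(d+\lambda)$. Thus (15) is at least
$$(d+\lambda)\Big(1-\frac{\lambda+1}{2d}\,e\cdot Se\Big)\mathcal E-(CL+o(1))\,\mathcal E.$$
Multiply by $\sqrt2$, compare with Step 3 and divide by $d\,\mathcal E$. ⋄

### 3.4 Proof of (8)

*Upper bound on $S$.* Take $\lambda=0$ in (12). Together with (9) and (11), this gives
$$\langle(UV-\sqrt2U^2)^2\rangle=\langle U^2V^2\rangle-2\sqrt2\langle U^3V\rangle+2\langle U^4\rangle\lesssim1/d.$$
Set
$$\Xi:=2\sqrt2U^3V-2U^6-2=2\sqrt2U^2(UV-\sqrt2U^2)+(4U^4-2U^6-2).$$
Then $V^2\ge2+\Xi$. By (10) and Hölder's inequality, $\langle|\Xi|^{3/2}\rangle^{2/3}\lesssim d^{-1/2}$.

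In every cell, $\widehat{\mathbb E}_i\Xi\le\tilde O(1/d)$ by (9), (11) and Cauchy–Schwarz. On the other hand, $\langle\Xi\rangle\ge-\tilde O(1/d)$ by (12). Therefore $\langle|\widehat{\mathbb E}_i\Xi|\rangle\lesssim1/d$.

Let $B$ be an orthogonal projection. By (9) and (10),
$$\frac2d\operatorname{Tr}B\ge2\langle q_B\rangle+\langle\widehat{\mathbb E}_iq_B\;\widehat{\mathbb E}_i\Xi\rangle+\langle(q_B-\widehat{\mathbb E}_iq_B)\,\Xi\rangle\ge\frac2d\,S:B-\tilde O\Big(\frac{\operatorname{Tr}B}{d^2}+\frac{|B|}{d^{3/2}}\Big).$$
Projections of rank one show that the eigenvalues of $S-I_d$ are at most $\tilde O(d^{-1/2})$. The projection on the positive eigenspaces shows that the positive eigenvalues add up to $\tilde O(1)$. Since $\operatorname{Tr}(S-I_d)=0$, the absolute values of all eigenvalues add up to $\tilde O(1)$.

*Lower bound on $S$.* Take $\lambda=d^{1/4}$. On a face, the two adjacent cells have the same $|y|$ and opposite normals, and their vectors $y$ differ by $2(y\cdot\nu)\nu$. Therefore
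$$\sum_i\int_{\partial C_i}|y|^2(y\cdot\nu)(e\cdot\nu)^2d\mathcal H=\sum_i\int_{\partial C_i}|y|^2(e\cdot y)(e\cdot\nu)\,d\mathcal H+o(\mathcal E).$$
The unpaired faces contribute $o(\mathcal E)$ because $\widehat{\mathbb E}_i[U^3V]\le C$. By the divergence theorem, the right side is $(1+2\,e\cdot Se/d+o(1))\,\mathcal E$.

So $\langle U^2(e\cdot\nu)^2\rangle\le(1+C/d)/d$. Splitting at $U^2=1+d^{-1/4}$ and using (10), we get $\langle U^4(e\cdot\nu)^2\rangle\le(1+Cd^{-1/4})/d$. Then, by (9) and (11),
$$\langle U^3V|\nu|_A\rangle\le\sqrt2\,\big(\langle U^4\rangle+\lambda\langle U^4(e\cdot\nu)^2\rangle\big)^{1/2}\le\sqrt2\Big(1+\frac\lambda{2d}\Big)+\tilde O(1/d).$$
Comparison with (12) gives $e\cdot Se\ge1-\tilde O(d^{-1/4})$.

The eigenvalues of $S-I_d$ are thus $\tilde O(d^{-1/4})$, and their absolute values add up to $\tilde O(1)$. Hence $|S-I_d|^2\lesssim d^{-1/4}$. This proves (8) and Theorem 3. ⋄

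## 4 Counting the elementary quantizers

### 4.1 Negative moments of a pressure

We write $w_Q$ for the mean of $w$ over $Q$, and $\|\cdot\|_Q$ for the $L^d$-norm under *normalized* Lebesgue measure on $Q$. With this exponent, a volume ratio $C^d$ costs only a factor $C$.

**Proposition 3** *There are absolute constants $c_0,C>0$ with the following property. Let $d\ge3$, and let $Q_0$ be a cube with centre $a$ and diameter $R_0$. Let $w$ be continuous and positive on the closed ball $B(a,10R_0)$. Assume that, in the sense of distributions on this ball,*
$$\nabla w+\operatorname{div}\tau=F\qquad\text{with}\qquad|\tau|+R_0|F|\le c_0w/d.$$
*Then $(w^{-d/2})_{Q_0}\le C^d\,(w_{Q_0})^{-d/2}$.*

**Proof:** Constants are absolute. Call $(x,R)$ admissible if $R\le R_0$ and $B(x,8R)\subset B(a,10R_0)$. Put $M(x,R)=\|w\|_{B(x,R)}$.

*Step 1: oscillation.* Let $(x,R)$ be admissible and $g\in C_c^\infty(B(x,R))$. By the mean value property, the Newtonian solution of $\Delta f=g-g*\eta_R$ is supported in $B(x,2R)$. Testing the equation with $\nabla f$ gives
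$$\int g\,(w-w*\eta_R)=-\int\tau:\nabla^2f-\int F\cdot\nabla f.$$
Let $q=d/(d-1)$. We have $\|\nabla f\|_q\le4R\|\nabla^2f\|_q$, and $\|\nabla^2f\|_q\le Cd\|g\|_q$ by the Annex. By duality,
$$\|w-w*\eta_R\|_{B(x,R)}\le Cc_0M(x,2R).$$
Both $\eta$ and $|\nabla\eta|$ are bounded by $(d+1)/|B(0,1)|$. So the equation also gives $|\nabla(w*\eta_R)|\le Cc_0M(x,2R)/R$ on $B(x,R)$. Thus $w$ is close to a nonnegative constant, which can be replaced by $M(x,R)$ at the cost of a factor 2:
$$\|w-M(x,R)\|_{B(x,R)}\le\theta M(x,2R),\qquad\theta=Cc_0.\tag{16}$$

*Step 2: doubling.* We claim that $M(x,2R)\le72M(x,R)$ for all admissible pairs. This holds for small $R$ by uniform continuity. Assume it at radius $R/2$.

Two balls of radius $R/2$, with centres in $B(x,2R)$ at distance at most $R/2$, contain a common ball of radius $R/4$. If $\theta$ is small, (16) shows that their values of $M$ are within a factor 2 of each other. Chaining gives
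$$M(x',R/2)\le16M(x,R/2)\le32M(x,R)\qquad\text{for }x'\in B(x,2R).$$
The ball $B(x,2R)$ is covered by $9^d$ such balls. So $M(x,2R)\le\frac94\cdot32\,M(x,R)$, as claimed.

*Step 3: stopping.* The ball circumscribed about a cube has at most $3^d$ times its volume. For small $c_0$, Steps 1 and 2 therefore give
$$\|w-w_Q\|_Q\le w_Q/100\qquad\text{for every cube }Q\subset Q_0.$$
This is a condition of Gurov–Reshetnyak type [6], and we conclude by the usual stopping argument.

The maximal dyadic subcubes $Q'$ of $Q$ with $w_{Q'}<w_Q/2$ fill at most a fraction $50^{-d}$ of $Q$. Comparison with their parents shows that $w_{Q'}\ge w_Q/4$. Outside them, $w\ge w_Q/2$. By iteration,
$$(w^{-d/2})_{Q_0}\le(w_{Q_0})^{-d/2}\sum_{j\ge0}(2\cdot4^j)^{d/2}\,50^{-dj}.\quad\diamond$$

We now fix $d_0$ so that, for all $d\ge d_0$, Theorem 3 applies and $d^{-1/10}\le c_0/2$.

### 4.2 The local count

Set $\kappa(a):=\mathcal E(a,r(a))/(\rho(a)\,r(a)^{d+2})$. For $a\in\Gamma$ we have $\kappa(a)\le C$.

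**Proposition 4** *Let $d\ge d_0$. There is $c_1>0$ such that, if $a=x_i$ and $h_i\le c_1r(a)$, then*
$$\operatorname{card}\big(\Gamma\cap B(a,c_1r(a))\big)\le C\kappa(a)^{-d/2}.$$

**Proof:** We smooth the stress at a scale adapted to the cells. Let $\delta>0$ be small, and let $\Lambda$ be given by Proposition 2(b) for $\varepsilon=\delta^2$. Put $c_1=\delta/\Lambda$, $\ell=\delta r(a)$ and
$$\mathcal J=\{j:\ |x_j-a|\le\ell,\ \Lambda h_j\le\ell\},\qquad R(x)=\delta\min_{j\in\mathcal J}\big(\Lambda h_j+|x-x_j|\big).$$
Note that $i\in\mathcal J$ and that $R(\cdot)$ is $\delta$-Lipschitz. Let $Q_0$ be the cube of side $4\ell$ centred at $a$, and $R_0$ its diameter.

Let $x\in B(a,11R_0)$, and let $j$ attain the minimum. For small $\delta$, the radius $2R(x)/\delta$ lies in $[\Lambda h_j,r(x_j)]$, and $B(x_j,2R(x)/\delta)$ contains $B(x,4R(x))$. Hence
$$|y|\le2\delta R(x)\quad\text{on }B(x,4R(x)).\tag{17}$$

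For a test field $\xi$, set $T\xi(x)=\int\xi(x+R(x)z)\,\eta(z)\,dz$. Then $\int\nabla(T\xi):d\sigma=\int\nabla\xi:\tilde\sigma\,dx'$, where
$$\tilde\sigma(x')=\int\eta_{R(x)}(x'-x)\;\sigma(dx)\Big(I_d+\nabla R(x)\otimes\frac{x'-x}{R(x)}\Big).$$
This matrix field is continuous. Write $R=R(x')$. By (17), the cells meeting $B(x',2R)$ lie in $B(x',3R)$. Applying Proposition 2(a) to $B(x',R/2)$, we get
$$|\tilde\sigma(x')-\sigma*\eta_R(x')|\le C\delta R^{-d}\mathcal E(x',3R)\le C\delta\operatorname{Tr}\sigma*\eta_R(x').$$

Write $\tilde\sigma=wI_d+\tau$ with $\operatorname{Tr}\tau=0$. In the same way, (7) applied to $T\xi$ gives $|\operatorname{div}\tilde\sigma|\le Cw/r(a)$. These constants do not depend on $\delta$. By (17) and Theorem 3, we can fix $\delta$ so small that Proposition 3 applies on $B(a,10R_0)$. From now on, constants may depend on $\delta$.

By Proposition 2(a), $\int_{Q_0}w\ge c\,\mathcal E(a,\ell)\ge c\,\mathcal E(a,r(a))$. For $j\in\mathcal J$, the balls $B(x_j,ch_j)$ are disjoint and lie in $Q_0$. On the $j$-th one, $R(x)\le Ch_j$, so $w\le C\rho(a)h_j^2$ by (17). Therefore
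$$\operatorname{card}\mathcal J\le C\int_{Q_0}\big(w/\rho(a)\big)^{-d/2}dx\le C\kappa(a)^{-d/2}.$$
The other points of $\Gamma\cap B(a,\ell)$ are $c\,r(a)$-separated by Lemma 2, so their number is bounded. ⋄

Call $x_i$ *small* if $h_i\le c_1r(x_i)$.

**Proof of Theorem 1 under $(\mathcal B)$:** By Lemma 2, the box contains a bounded number of points which are not small. The small ones are covered by a bounded number of balls $B(a,c_1r(a))$ with $a$ small. Since $B(a,r(a))\supset\Omega$, we have $\kappa(a)\ge cD$. As $D$ is bounded, Proposition 4 gives $N\le CD^{-d/2}$. ⋄

## 5 The Normal distribution and quantization trees

### 5.1 The tails

Assume $(\mathcal G)$ and $d\ge d_0$. We must exclude that most of the points lie far from the origin.

**Proposition 5** *Every $a\in\Gamma$ satisfies $De^{c\sqrt{|a|}}\le C$. If $a$ is small, then $De^{c\sqrt{|a|}}\le C\kappa(a)$.*

We need two estimates on exponential tilts.

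**Lemma 5** (a) *For $v\in\mathbb R^d$ and $R\ge0$,*
$$\int\varphi\,e^{v\cdot x}d\mu\le De^{C|v|^2}\qquad\text{and}\qquad\sum_{|x_j|\ge R}\int_{C_j}\varphi\,d\mu\le CDe^{-cR^2}.$$
(b) *If $|v|\ge1$, then $\mathbb E_j[v\cdot y\,e^{v\cdot y}]\ge c|v|^{1/2}\,\mathbb E_j[\min(1,|y|^2)\,e^{v\cdot y}]$.*

**Proof:** Write $h=h_j$ and $Y=v\cdot y$, with $v\ne0$. The variable $Y$ is centred. By Lemma 2 and Borell's lemma, $\mathbb E_jY_+\ge c|v|h$. Since $\mathbb E_jY^2\le|v|^2h^2$, we have $Y\ge c|v|h$ with probability at least $c$.

(a) It follows that $h^2\le C\,\mathbb E_j[|y|^2e^Y]$. So
$$\mathbb E_j[Ye^Y]=\mathbb E_j[Y(e^Y-1)]\le C|v|^2\,\mathbb E_j[|y|^2e^Y].$$
Let $M(v)=\mathbb E\varphi(v+G)=e^{-|v|^2/2}\int\varphi\,e^{v\cdot x}d\mu$. Summing over the cells gives $v\cdot\nabla M(v)\le C|v|^2M(v)$, and the first bound follows by integration along rays. It also follows that
$$\sum_je^{v\cdot x_j}\int_{C_j}\varphi\,d\mu\le CDe^{C|v|^2}.$$
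The second bound is obtained by optimizing over $v$ along the coordinate axes.

(b) Let $\mathbb E^*$ be $\mathbb E_j$ tilted by $e^Y$, and $g=\mathbb E^*Y$. By convexity of the log-Laplace transform, and by the lower bound on $Y$ above,
$$g\ge\log\big(1+\mathbb E_j[e^Y-1-Y]\big)\ge c\min(|v|^2h^2,|v|h).$$
The tilted law is log-concave, and its relative entropy with respect to the untilted one is at most $g$. The entropy inequality and Borell's lemma give $\mathbb E^*|y|\le Ch(1+g)$, and then $\mathbb E^*|y|^2\le Ch^2(1+g)^2$.

If $g\le1$, then $|v|h\le C$, and $\mathbb E^*|y|^2\le Ch^2\le Cg/|v|^2$. If $g\ge1$, then $g\ge c|v|h$, and
$$\mathbb E^*\min(1,|y|^2)\le\min(1,Chg)\le Cg\min\Big(\frac1{|v|h},h\Big)\le Cg|v|^{-1/2}.\quad\diamond$$

**Proof of Proposition 5:** *Step 1: a second monotonicity formula.* Fix $p\in\mathbb R^d$. For $\beta>0$ put
$$s=\frac1{1+\beta},\qquad b=p\sqrt{\beta(1+\beta)},\qquad X_\beta=sb+\sqrt s\,G,\qquad\mathcal W(\beta)=\mathbb E\big[e^{\beta\varphi(X_\beta)}-1\big].$$
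The law of $X_\beta$ is $Z^{-1}e^{b\cdot x-\beta|x|^2/2}\mu(dx)$, with $Z\ge s^{d/2}$. Set $v_j=b-\beta x_j$. On $C_j$, the product of this density with $e^{\beta\varphi}$ is proportional to $e^{v_j\cdot y}$. So, for some positive weights $\pi_j$,
$$\mathcal W=\sum_j\pi_j\,\mathbb E_j\big[(1-e^{-\beta\varphi})e^{v_j\cdot y}\big].$$
Define $\mathcal K=\sum_j\pi_j\,\mathbb E_j[v_j\cdot y\,e^{v_j\cdot y}]$. Each term is nonnegative by stationarity.

We have $\partial_\beta X_\beta=\frac s{2\beta}(b-\beta X_\beta)$, and $(b-\beta x)\cdot\nabla\varphi=v_j\cdot y-2\beta\varphi$ on $C_j$. Hence
$$\mathcal W'=s\,\mathbb E\big[\varphi e^{\beta\varphi}(X_\beta)\big]+\frac s2\,\mathcal K\ge\frac{\mathcal W}{\beta(1+\beta)}+\frac s2\,\mathcal K.\tag{18}$$
Thus $(1+\beta)\mathcal W/\beta$ is nondecreasing. Its limit at $0$ is $D/2$.

*Step 2: growth.* Let $\beta\in[\beta_0/2,\beta_0]$, with $\beta_0\le1$ small. Call a cell far if $|x_j|\ge|b|/(2\beta)$. Averaging the affine functions which define $\psi_0$, with weights $\mu(C_j)$, shows that $\psi_0\ge-d/2$. By Cauchy–Schwarz and Lemma 5(a), the far cells therefore contribute to $\mathcal W$ at most
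$$C\sum_{\rm far}\int_{C_j}\varphi\,e^{b\cdot x}d\mu\le CD\exp\big(C|b|^2-c|b|^2/\beta^2\big).$$
Fix $\beta_0$ so that the exponent is at most $-|b|^2$. By Step 1, $\mathcal W\ge cD$. So for large $|p|$ the far cells contribute at most $\mathcal W/2$.

The other cells have $|v_j|\ge|b|/2\ge c|p|$. Lemma 5(b) then gives $\mathcal K\ge c|p|^{1/2}\mathcal W$. Integrating (18), we obtain
$$\mathcal W(\beta)\ge cDe^{c\sqrt{|p|}}\qquad\text{for all }\beta\ge1.\tag{19}$$
For bounded $p$, this follows from Step 1 alone.

*Step 3: upper bound.* Let $a=x_i$ and $\beta=A/r(a)^2$, where $A\ge1$ is a large constant. Choose $p$ so that $b=\beta a$; then $|p|\ge|a|/2$. With the function $W$ of §1.2,
$$\mathcal W(\beta)=\frac{\int(e^{-\beta\psi_a}-e^{-\beta|x-a|^2/2})\,d\mu}{\int e^{-\beta|x-a|^2/2}\,d\mu}\le\frac{C\beta^{2+d/2}}{\rho(a)}\int_0^\infty W(t)e^{-\beta t}dt.$$

If $a$ is small, then $B(a,r(a))$ is $\frac12$-fine. By (2), (3) and (4), $W(t)\le C\mathcal E(a,r(a))\,e^{Ct/r(a)^2}$ for all $t$. So $\mathcal W(\beta)\le C\kappa(a)\le C$.

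Otherwise $h_i$ is comparable with $r(a)$. A log-concave density never exceeds $e^d$ times its value at its centroid [3]. By log-concavity, $\rho(a+\lambda y)\le e^{d(\lambda-1)}\rho(a+y)$ for $a+y\in C_i$ and $\lambda\ge1$. Then (5) and Lemma 2 give
$$W(t)\le t\,\mu(K_t)\le C\rho(a)\,r(a)^{d+2}e^{Ct/r(a)^2}.$$
So $\mathcal W(\beta)\le C$. In both cases we conclude by (19). ⋄

**Proof of Theorem 1 under $(\mathcal G)$:** Recall that $D\le d$. By Proposition 5, $\Gamma\subset B(0,R_*)$ with $R_*=C\log^2(C/D)\ge1$. The points which are not small are $c/R_*$-separated. Their number is thus at most $CR_*^{2d}\le CD^{-d/2}$.

Select small points $a$ one by one, each outside the balls $B(a',c_1r(a'))$ already selected, until all small points are covered. At most $C(1+k)^{2d}$ selected points satisfy $k\le|a|<k+1$. By Propositions 4 and 5, the number of small points is at most
$$CD^{-d/2}\sum_{k\ge0}(1+k)^{2d}e^{-c\sqrt k}.$$
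Hence $N\le CD^{-d/2}$. ⋄

### 5.2 Application to the quantization tree

Let $B$ be a standard Brownian motion in $\mathbb R^d$, $t_k=kT/n$ and $X_k=B_{t_k}$. Let $(U_k)$ be the Snell envelope of $(g(t_k,X_k))_{0\le k\le n}$, where $g$ is Lipschitz.

Set $\widehat X_0=0$. For $k\ge1$, let $\widehat X_k$ be the projection of $X_k$ on $\sqrt{t_k}\,\Gamma_k$, where $\Gamma_k$ has $\bar N$ points. The algorithm of [1] computes
$$\widehat U_n=g(T,\widehat X_n),\qquad\widehat U_k=\max\big(g(t_k,\widehat X_k),\ \mathbb E(\widehat U_{k+1}\,|\,\widehat X_k)\big).$$

**Corollary 1** *Let $d\ge d_0$, and let each $\Gamma_k$ be any locally optimal grid for $\mathcal N(0;I_d)$, in the sense of Theorem 1. With $N=n\bar N$,*
$$\max_{0\le k\le n}\|U_k-\widehat U_k\|_2\le C_d\,[g]_{\rm Lip}\sqrt T\;\frac{n^{1+1/d}}{N^{1/d}}.$$

**Proof:** The Brownian transition does not increase Lipschitz constants. So, for arbitrary grids, Theorem 1 of [1] bounds the left side by $2[g]_{\rm Lip}\sum_k\|X_k-\widehat X_k\|_2$. By our Theorem 1 and scaling, each of these norms is at most $C_d\sqrt T\,\bar N^{-1/d}$. ⋄

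This is the order obtained in [1] with globally optimal grids.

### 5.3 Concluding remarks

• The proof uses only the conditions (1), which can be checked cell by cell. It does not show that a given optimization procedure converges to a grid satisfying them.

• The restriction $d\ge d_0$ comes from Theorem 3. The value of $d_0$ given by this argument would be very large, and no rate is claimed here for $2\le d<d_0$.

• The constant $C_\mu$ depends on the compactness argument of §3.1. We do not know whether the ratio between the worst locally optimal error and the optimal one stays bounded as $d$ grows.

## Annex: A dimension free Calderón–Zygmund inequality

The idea of replacing the Calderón–Zygmund decomposition by an obstacle problem is taken from [17], where it is applied to first order Riesz transforms.

**Lemma 6** *There is an absolute constant $C$ such that, for $f\in C_c^\infty(\mathbb R^d)$ and $1<q\le3/2$,*
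$$\|\nabla^2f\|_q\le\frac C{q-1}\,\|\Delta f\|_q.$$

**Proof:** The operator $\mathcal T=\nabla^2\Delta^{-1}$ is an isometry on $L^2$. Let $g\ge0$ be bounded with compact support, and let $s>0$. Partial balayage, that is, the classical obstacle problem (see [7]), provides a compactly supported $u\ge0$ in $W^{2,2}$ such that $\bar g:=g+\Delta u$ satisfies $0\le\bar g\le s$, with $\bar g=s$ on $\{u>0\}$.

Since $\int\bar g=\int g$, we have $|\{u>0\}|\le\|g\|_1/s$ and $\|\bar g\|_2^2\le s\|g\|_1$. Almost everywhere on $\{u=0\}$ we have $\nabla^2u=0$, and thus $\mathcal Tg=\mathcal T\bar g$. Therefore
$$|\{|\mathcal Tg|>s\}|\le2\|g\|_1/s.$$
Splitting into positive and negative parts, $\mathcal T$ is of weak type $(1,1)$ with an absolute constant. Marcinkiewicz interpolation with the $L^2$ bound completes the proof. ⋄
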